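\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\calN}{\mathcal N}
\DeclareMathOperator*{\E}{\mathbf E}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\ket}[1]{\lvert #1\rangle}

\title{A Polynomial-Time Quantum Algorithm for Learning\\
Random Constant-Depth ReLU Classifiers from One-Bit Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

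\begin{abstract}
A deep ReLU classifier is a $\{-1,1\}$-valued function
$f_W(x)=\sgn(W^{L+1}\sigma(W^L\cdots\sigma(W^1x)))$, where $x\in\R^n$ and $\sigma(t)=\max\{t,0\}$.
For $L=0$ it is a homogeneous linear threshold function.
We study classifiers of any constant depth, with widths polynomially related to $n$, whose weights are drawn from the standard Gaussian (He) initialization with zero biases.
The learner receives only copies of a discretized quantum example
$\sum_x\sqrt{\D(x)}\ket x\ket{f_W(x)}$.
The unknown distribution $\D$ is fixed before the weights are drawn.
Its log-density must have polynomially bounded Hessian, and its samples must have norm $\Theta(\sqrt n)$ and be nearly orthogonal with overwhelming probability.
The standard Gaussian and the slightly smoothed hypercube are examples.
We give a polynomial-time quantum algorithm that, with high probability over the weights and its own measurements,
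\begin{enumerate}
\item learns $f_W$ to any prescribed inverse-polynomial classification error, and
\item recovers the pre-activation of every neuron, up to a scalar factor, to the same accuracy.
\end{enumerate}
The algorithm tolerates coherent random classification noise.
It applies a windowed Fourier measurement to one copy at a time.
Rare high-frequency outcomes locate the places where the decision boundary bends and tell which neuron causes each bend.
We know of no earlier polynomial-time algorithm for this task, classical or quantum.
We do not prove a classical lower bound.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Deep ReLU classifiers}

A ReLU network with $L$ hidden layers has widths $m_0=n,m_1,\dots,m_L,m_{L+1}=1$ and weight matrices $W^\ell\in\R^{m_\ell\times m_{\ell-1}}$. It computes
\[
h^0(x)=x,\qquad g^\ell(x)=W^\ell h^{\ell-1}(x),\qquad h^\ell(x)=\sigma(g^\ell(x)),
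\]
with $\sigma(t)=\max\{t,0\}$ applied coordinatewise, and classifies $x$ as $f_W(x)=\sgn(g^{L+1}(x))$. The network is \emph{random} if all weights are independent and those in $W^\ell$ have law $\calN(0,2/m_{\ell-1})$. This is the initialization of He et al.~\cite{HZRS15}. A linear threshold function (LTF) is a single neuron, and can be learned by linear programming. Whether quantum computers can efficiently learn whole networks is a long-standing question~\cite{Aar05}.

Classically, networks with two hidden layers are already hard to learn under Gaussian inputs, given cryptographic assumptions~\cite{DV21,CGKM22}. Positive results therefore restrict the weights or strengthen the access. From Gaussian examples with real-valued labels, one hidden layer with positive output weights was recently shown to be learnable in polynomial time~\cite{DDWZ26,Zhe26}. For random networks of constant depth, Daniely, Srebro, and Vardi~\cite{DSV23} reach error $\epsilon$ from real-valued labels in time $n^{\mathrm{poly}(1/\epsilon)}$, under any fixed distribution on the sphere. Their bound is polynomial only when $\epsilon$ is constant.

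With queries to the real-valued output, provably efficient algorithms exist for one hidden layer~\cite{CKM21} and for a class of networks with two hidden layers~\cite{DG23}. Extraction attacks treat deeper networks layer by layer~\cite{RK20,CJM20}. Carlini et al.~\cite{CCHRS25} extended these attacks to queries that return only the class label. They search adaptively for \emph{dual points}, which lie on the decision boundary and also on the zero set of a hidden neuron. These attacks are supported by heuristic analysis and experiments.

On the quantum side, Bshouty and Jackson~\cite{BJ99} introduced quantum examples and used them to learn DNF formulas. Later results include depth-three Boolean circuits in quasi-polynomial time~\cite{ADGO25} and periodic neurons in polynomial time~\cite{LGM25}. Worst-case constant-depth circuits remain hard under lattice assumptions~\cite{AGS21}. Our starting point is the work of Krivcenko, Nguyen, and de Wolf~\cite{KNW26} on a single homogeneous LTF under the Gaussian distribution. They observed that the jump of the sign function gives the example state a heavy tail of high Hermite degrees, and that this tail encodes the weight vector. We show that the high-frequency tail for a deep classifier encodes all of its neurons.

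\subsection{Overview of our results}

We give a polynomial-time algorithm that learns random classifiers of any constant depth from quantum examples. The learner chooses no inputs, sees only one-bit labels, and does not know the input distribution. Table~\ref{tab} compares this with the closest earlier work.

\begin{table}[htb]
\centering\small
\begin{tabular}{|l|l|l|l|l|}
\hline
&\textbf{Target}&\textbf{Access}&\textbf{Labels}&\textbf{Time}\\\hline
\cite{KNW26}&homogeneous LTF&quantum example oracle&one bit&polynomial\\\hline
\cite{DSV23}&random, constant depth&classical examples&real&$n^{\mathrm{poly}(1/\epsilon)}$\\\hline
\cite{DG23}&restricted, two hidden layers&adaptive queries&real&polynomial\\\hline
\cite{CCHRS25}&deep&adaptive queries&class&polynomial (heuristic)\\\hline
Theorem~\ref{thm:main}&random, constant depth&quantum examples&one bit&polynomial\\\hline
\end{tabular}
\caption{The last row is for inverse-polynomial error, widths polynomially related to $n$, and the distributions of Definition~\ref{def:adm}.}
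\label{tab}
\end{table}

\subsection{Learning from the edges of the decision boundary}

Throughout, $L,C\ge1$ are fixed integers.

\begin{definition}[Admissible distributions]\label{def:adm}
A distribution $\D$ on $\R^n$ is \emph{$C$-admissible} if
\begin{enumerate}[label=\textup{(\roman*)}]
\item it has a density $p=e^{-U}$, where $U$ is twice continuously differentiable and $\norm{\nabla^2U}\le\beta:=n^C$ everywhere;
\item except with probability $\exp(-n^{1/C})$, independent $x,x'\sim\D$ satisfy
$\sqrt n/C\le\norm x\le C\sqrt n$ and $|\inner x{x'}|\le n^{1-1/C}$.
\end{enumerate}
\end{definition}

The standard Gaussian is $5$-admissible for large $n$. Condition (i) can be enforced by adding a little noise. Indeed, if $\norm{x_0}\le\sqrt n$ and $x=x_0+tz$ with $z\sim\calN(0,I)$, then $\nabla^2U=t^{-2}I-t^{-4}\mathrm{Cov}(x_0\mid x)$. For instance, the uniform distribution on $\{-1,1\}^n$ with inverse-polynomial Gaussian noise is admissible for some $C$.

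We use the grid of~\cite{KNW26}, which has $M$ points per coordinate around the origin and spacing $\Delta=\sqrt{4\pi/M}$. Let $\D_M(\bar x)$ be the mass of the cell $\bar x+[0,\Delta)^n$, normalized to sum to one over the grid. With $\bar f=(1-f_W)/2$, the quantum example with classification noise rate $\eta$ (as in~\cite{AW18}) is
\begin{equation}\label{eq:example}
\sum_{\bar x}\sqrt{\D_M(\bar x)}\,\ket{\bar x}
\Bigl(\sqrt{1-\eta}\,\ket{\bar f(\bar x)}+\sqrt\eta\,\ket{1-\bar f(\bar x)}\Bigr).
\end{equation}
The case $\eta=0$ is the usual quantum example. We need only copies of this state, and no unitary that prepares it.

\paragraph{The Algorithm.}
The decision boundary of $f_W$ is piecewise flat. Its faces meet along \emph{edges} of codimension two, on each of which one hidden neuron vanishes. Points on edges are the dual points of~\cite{CCHRS25}. Without queries we cannot search for them, so we let a measurement announce them.

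We convert an example into the phase state $f_W\sqrt p$, measure the position with a Gaussian window of small width $s$, and then measure the frequency. This yields a center $c$ and a frequency $\xi$. Such windowed Fourier transforms are a classical tool for locating singularities~\cite{CF78}. If the window misses the boundary, then $\xi$ is short. If it meets one face, a long $\xi$ is almost normal to that face. If it meets an edge of neuron $j$, then with inverse-polynomial probability $\xi$ is long and almost parallel to the gradient of that neuron. This last case reveals that the neuron nearly vanishes at $c$.

Two obstacles remain. First, there can be exponentially many edges, so we cannot expect to see one twice, and we must still sort the points by neuron. We prove that in a random network, gradients of the same neuron at unrelated inputs have constant correlation, while gradients of different neurons are nearly orthogonal. The direction of $\xi$ therefore identifies the neuron.

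Second, the points collected for a neuron must determine its weights. Given the earlier layers, each point supplies one approximate linear equation for these weights. We prove that the resulting system is well conditioned, even when layers are much wider than the input. The proof examines places where up to five prescribed neurons vanish together. A Hermite expansion in the \emph{weights} shows that every admissible distribution gives enough mass to the neighborhoods of such places. We can then recover the layers in order.

\begin{theorem}[Learning random deep classifiers from quantum examples]\label{thm:main}
Fix integers $L,C\ge1$. There are a grid size $M=n^{O(1)}$ and a quantum algorithm using $n^{O(1)}$ gates and copies of~\eqref{eq:example} with the following guarantee. Let $\D$ be $C$-admissible, let $0\le\eta\le\frac12-n^{-C}$, and let $m_1,\dots,m_L\in[n^{1/C},n^C]$. Draw a random network $W$ with these widths. With probability $1-O(1/n)$ over $W$ and the measurements, the algorithm outputs
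\begin{enumerate}[label=\textup{(\roman*)}]
\item a hypothesis $\widehat f$ with $\Pr_{x\sim\D}[\widehat f(x)\ne f_W(x)]\le n^{-C}$;
\item a function $\widehat g_j$ for each neuron $j$, listed by layer and in arbitrary order within a layer, such that for some scalar $\lambda_j\ne0$ the pre-activation $g_j$ of that neuron satisfies
\[
|\widehat g_j(x)/\lambda_j-g_j(x)|\le n^{-C}\norm x\qquad\text{for all }x\in\R^n.
\]
\end{enumerate}
All output functions can be evaluated in classical polynomial time. The algorithm is given only $n,L,C$, and the exponents depend only on $L$ and $C$.
\end{theorem}

\section{Preliminaries}

\subsection{Basic notation}

A neuron $a$ lies in a layer $\ell(a)\in\{1,\dots,L+1\}$. It has pre-activation $g_a$, activation $h_a=\sigma(g_a)$, and incoming weights $W_a=(W_{ab})_b$. The output neuron is $o$, and we write $f=f_W=\sgn g_o$. A hidden neuron is \emph{active} at $x$ if $g_a(x)>0$. Derivatives at $x$ are computed with the set of active neurons frozen. We set
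\[
\kappa_a(x):=\partial g_o/\partial h_a\quad\text{for hidden }a,\qquad\kappa_o:=1.
\]
Note that $\kappa_a(x)$ depends on $x$ only through the active neurons in layers above $\ell(a)$. The standard Gaussian density is $\gamma_n$, and $\mathcal X:=\{x:\sqrt n/(2C)\le\norm x\le2C\sqrt n\}$.

The window width is $s:=n^{-K}$, where $K$ is a sufficiently large integer constant. Unless stated otherwise, constants hidden in $O(\cdot),\Omega(\cdot),\Theta(\cdot)$ depend only on $L$ and $C$. In particular, \emph{the exponent in $n^{O(1)}$ never depends on $K$}, until we fix $K$ at the end. A quantity is \emph{negligible}, written $\negl$, if it is $n^{-\omega(1)}$. We assume that $n$ is large in terms of all constants, and put $\vartheta:=n^{-1/(3C)}$.

The \emph{features} available to layer $\ell$ are
\[
\varphi_\ell(x):=\bigl(x,\ (|g_i(x)|)_{i:\,\ell(i)<\ell}\bigr).
\]
Since $\sigma(t)=(t+|t|)/2$, each neuron satisfies $g_j=\inner{v_j}{\varphi_{\ell(j)}}$. Here $v_j:=W_j$ in the first layer, and $v_j:=\frac12\sum_iW_{ji}(v_i+e_i)$ in later layers, where $e_i$ is the coordinate vector of the feature $|g_i|$ and shorter vectors are padded with zeros. For $\ell(j)\ge2$, let $i_0=i_0(j)$ be the first neuron of layer $\ell(j)-1$. Then
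\begin{equation}\label{eq:pivot}
(v_j)_{i_0}=W_{ji_0}/2.
\end{equation}

\subsection{Admissible distributions}

\begin{lemma}\label{lem:smooth}
For every unit vector $e$ we have $\E_\D(\partial_eU)^2\le2\beta$, and the density of $\inner ex$ under $\D$ is at most $\sqrt{2\beta}$. Moreover, $\norm{\nabla U(x)}\le n^{O(1)}$ whenever $\norm x\le3C\sqrt n$.
\end{lemma}

\begin{proof}
Taylor's theorem gives $p(x+te)\ge p(x)\exp(-t\partial_eU(x)-\beta t^2/2)$. Integrating over $x$ with $t=\pm\beta^{-1/2}$ gives $\E\cosh(\partial_eU/\sqrt\beta)\le\exp(1/2)$, which implies the first claim. The density of $\inner ex$ is at most $\int|\partial_ep|=\E|\partial_eU|\le\sqrt{2\beta}$. Finally, $\E\norm{\nabla U}^2\le2n\beta$, so some point of norm at most $C\sqrt n$ has $\norm{\nabla U}^2\le4n\beta$. The Hessian bound now gives the last claim.
\end{proof}

A network is \emph{bounded} if all its weights have absolute value at most $1$. A random network fails to be bounded with negligible probability. We fix a power $\Lambda=n^{O(1)}$ of $n$ such that $\norm{\nabla U}\le\Lambda$ on the ball of radius $3C\sqrt n$, the number of paths between any two neurons is at most $\Lambda$, and every $g_a$ of a bounded network is $\Lambda$-Lipschitz. In a bounded network $\norm{v_j}\le n^{O(1)}$ and $\norm{\varphi_\ell(x)}\le n^{O(1)}\norm x$.

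\subsection{Hermite polynomials}

For $F\in L^2(\gamma_m)$, let $F^{=k}$ be its Hermite component of total degree $k$. We use the following standard facts~\cite[Chapters~9 and~11]{OD14}. Let $G$ be an $m\times d$ standard Gaussian matrix and let $u,u'\in\R^d$ be unit vectors. Then $F^{=k}(Gu)$ is the degree-$k$ component of $G\mapsto F(Gu)$, and
\begin{equation}\label{eq:mehler}
\E_G\bigl[F^{=k}(Gu)\,F'^{=k}(Gu')\bigr]=\inner u{u'}^k\inner{F^{=k}}{F'^{=k}}.
\end{equation}
For $1<r\le2\le q$ and every polynomial $P$ of degree at most $k$, hypercontractivity gives
\begin{equation}\label{eq:hyper}
\norm{F^{=k}}_2\le(r-1)^{-k/2}\norm F_r,\qquad\norm P_q\le(q-1)^{k/2}\norm P_2.
\end{equation}
In particular, a Gaussian polynomial of degree at most two lies within $\log^2n$ standard deviations of its mean, except with negligible probability.

The next lemma says that a Gaussian matrix maps nearly orthogonal vectors to a distribution that hits any fixed set of inverse-polynomial Gaussian measure. Klartag and Regev~\cite{KR11} used hypercontractivity in a similar way for sampling by random subspaces.

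\begin{lemma}[Sampling lemma]\label{lem:sampling}
Let $(u,F)$ be a random pair consisting of a unit vector $u\in\R^d$ and a function $F:\R^m\to[0,1]$. Suppose that two independent copies satisfy $|\inner u{u'}|\le\vartheta$ except with negligible probability. Define $Y(G):=\E_{(u,F)}F(Gu)$, and suppose that $\mu:=\E_GY\ge n^{-A}$ for some constant $A$. Then $\Pr_G[Y<\mu/2]$ is negligible.
\end{lemma}

\begin{proof}
Fix constants $k_0$ and $q\ge2$. In this proof the hidden constants may depend on $A,k_0,q$. By~\eqref{eq:mehler} and Cauchy--Schwarz,
\[
\norm{Y^{=k}}_2^2\le\vartheta^k\bigl(\E\norm{F^{=k}}_2\bigr)^2+\negl,
\qquad
\sum_{k>k_0}\norm{Y^{=k}}_2^2\le\vartheta^{k_0}+\negl.
\]
Choose a constant $r\in(1,2]$ with $n^{A(1-1/r)}\le\vartheta^{-1/4}$. Since $0\le F\le1$, Jensen's inequality gives $\E\norm F_r\le\mu^{1/r}\le\mu\vartheta^{-1/4}$. By~\eqref{eq:hyper}, the polynomial $P:=\sum_{k=1}^{k_0}Y^{=k}$ therefore has $\norm P_q=O(\norm P_2)=O(\vartheta^{1/4}\mu)$. Apply Markov's inequality to $|P|^q$ and Chebyshev's inequality to $Y-\mu-P$, each with deviation $\mu/4$. This gives
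\[
\Pr[Y<\mu/2]\le O(\vartheta^{q/4})+16n^{2A}(\vartheta^{k_0}+\negl).
\]
The claim follows because $k_0$ and $q$ are arbitrary.
\end{proof}

\section{The decision boundary of a random network}

This section contains no quantum computation. Its two main conclusions are that gradients identify neurons (Lemma~\ref{lem:incoherent}) and that edges determine weights (Lemma~\ref{lem:rigid}).

\subsection{Gradients identify neurons}

Let $\alpha:=5^{-(L+1)}$. A pair of inputs $(x,x')$ is \emph{typical} for $W$ if, for all neurons $a\ne b$,
\begin{equation}\label{eq:typical}
\alpha\le\inner{\nabla g_a(x)}{\nabla g_a(x')}\le1/\alpha,
\qquad
|\inner{\nabla g_a(x)}{\nabla g_b(x')}|\le\vartheta.
\end{equation}
A point $x$ is typical if $(x,x)$ is. The following layerwise computation is of the kind familiar from neural tangent kernels~\cite{JGH18}.

\begin{lemma}\label{lem:incoherent}
Fix nonzero $x,x'$, possibly equal, at angle at most $2\pi/3$. Then $(x,x')$ is typical except with negligible probability over $W$.
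\end{lemma}

\begin{proof}
We prove the following by induction on $\ell$, discarding a negligible event at each step. Among the neurons of layers at most $\ell$, the bounds~\eqref{eq:typical} hold with $5^{-\ell}$ in place of $\alpha$ and $\vartheta_\ell:=n^{-1/(2C)}\log^{3\ell}n$ in place of $\vartheta$. In addition, if $\ell\le L$, at least $m_\ell/8$ neurons of layer $\ell$ are active at both points.

Condition on the layers below $\ell$ and put $m=m_{\ell-1}$. Let $J,J'$ be the Jacobians of $h^{\ell-1}$ at $x,x'$, and let $A=JJ'^{\mathsf T}$. For $\ell=1$ we have $A=I$. For $\ell\ge2$, row $i$ of $J$ is $\nabla g_i(x)$ if $i$ is active and zero otherwise. In both cases
\[
5^{-(\ell-1)}m/8\le\operatorname{tr}A\le5^{\ell-1}m,
\qquad
\norm A_F=O(\sqrt m+m\vartheta_{\ell-1})=O(m\vartheta_{\ell-1}).
\]
For $a,b$ in layer $\ell$, the inner product $\inner{\nabla g_a(x)}{\nabla g_b(x')}$ equals $W_a^{\mathsf T}AW_b$. Its mean is $2\operatorname{tr}A/m$ if $a=b$ and zero otherwise. Its standard deviation is $O(\norm A_F/m)=O(\vartheta_{\ell-1})$.

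For $a$ in layer $\ell$ and $b$ in a lower layer, the inner product is $W_a^{\mathsf T}J\nabla g_b(x')$. All entries of $J\nabla g_b(x')$ are at most $\vartheta_{\ell-1}$ in absolute value, except possibly one that is $O(1)$. So the inner product is a centered Gaussian with standard deviation $O(\vartheta_{\ell-1})$. The same holds with $x,x'$ exchanged. The concentration bound after~\eqref{eq:hyper} and a union bound give the required estimates.

Finally, $h^{\ell-1}(x)$ and $h^{\ell-1}(x')$ are nonzero and form an angle $\theta\le2\pi/3$. For $\ell\ge2$ this is because their entries are nonnegative. Each neuron of layer $\ell$ is independently active at both points with probability $(\pi-\theta)/(2\pi)\ge1/6$. A Chernoff bound completes the induction.
\end{proof}

\subsection{Upper bounds for tubes}

For a set $S$ of neurons and $0<\tau\le1$, define the one-sided \emph{tube}
\[
T_S(\tau):=\{x:\ g_a(x)\in[-\tau,0]\text{ for all }a\in S\}.
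\]

\begin{lemma}\label{lem:upper}
Fix $x\in\mathcal X$ and a set $S$ of at most six neurons.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For all $t_a>0$, we have $\Pr_W[\,|g_a(x)|\le t_a\text{ for all }a\in S\,]\le O(\prod_{a\in S}t_a)+\negl$.
\item For hidden $a\in S$ and $\rho>0$, we have $\Pr_W[\,x\in T_S(\tau),\ |\kappa_a(x)|\le\rho\,]\le O(n^C\rho\tau^{|S|})+\negl$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Given the lower layers, the entries of $g^\ell(x)$ are independent centered Gaussians of variance $V_\ell=2\norm{h^{\ell-1}(x)}^2/m_{\ell-1}$. We have $V_1=\Theta(1)$, and Bernstein's inequality gives $V_{\ell+1}\ge V_\ell/2$ except with negligible probability. When $V_\ell\ge2^{-L}V_1$, each entry has conditional density $O(1)$. Now integrate out the layers, starting from the top.

(ii) Let $\ell=\ell(a)$, and let $\delta_b=\partial g_o/\partial g_b$ at $x$ for $b$ in layer $\ell+1$. Then $\kappa_a=\sum_b\delta_bW_{ba}$ and $\nabla g_o=\sum_b\delta_b\nabla g_b$. If $x$ is typical, the second identity forces $\norm\delta\ge\alpha/\sqrt{m_{\ell+1}}$. So this inequality fails with negligible probability.

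Condition on all weights except those leaving $a$. This determines $g_a(x)$. If $g_a(x)\le0$, then $h_a(x)=0$, so it also determines all pre-activations at $x$ and the vector $\delta$. In that case $\kappa_a$ is a centered Gaussian with standard deviation $\norm\delta\sqrt{2/m_\ell}$. This is at least $\alpha n^{-C}$ when the above inequality holds. Combining with (i) proves the claim.
\end{proof}

\subsection{Lower bounds for tubes}

It is important in the next lemma that $K_0$ does not depend on $\tau$.

\begin{lemma}\label{lem:lower}
There is a constant $K_0=K_0(L,C)$ with the following property. Let $\tau=n^{-A}$ for any constant $A>0$, and let $|S|\le5$. For large $n$, with probability $1-O(n^{-4C-1})$ over $W$,
\[
\D(T_S(\tau))\ge n^{-K_0}\tau^{|S|}.
\]
\end{lemma}

\begin{proof}
Let $k_\ell$ be the number of neurons of $S$ in layers $\ell,\dots,L+1$. For $\zeta\in\R^{m_\ell}$, run the network starting from $g^\ell=\zeta$, and let $F_\ell(\zeta)$ indicate that these $k_\ell$ pre-activations all lie in $[-\tau,0]$. The function $F_\ell$ depends only on $W^{\ell+1},\dots,W^{L+1}$. Call $(Z,b)\in\R^{m_\ell}\times\R$ \emph{$B$-moderate} if
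\[
\norm Z_\infty\le B\sqrt{\log n},\qquad\norm Z^2\le B(m_\ell+\log n),\qquad1/B\le b\le B.
\]

\emph{Claim.} For all constants $B,Q$ there is a constant $K'$, independent of $A$, such that every fixed $B$-moderate pair satisfies
\begin{equation}\label{eq:claim}
\E_{\zeta\sim\calN(Z,b^2I)}F_\ell(\zeta)\ge n^{-K'}\tau^{k_\ell}
\end{equation}
with probability $1-O(n^{-Q})$ over the weights.

We use downward induction on $\ell$, and let hidden constants depend on $B$ and $Q$. Each coordinate of $\zeta$ has density at least $n^{-O(1)}$ on $[-1,0]$. Hence the coordinates belonging to $S$ all lie in $[-\tau,0]$ with probability at least $n^{-O(1)}\tau^{k_\ell-k_{\ell+1}}$, where $k_{L+2}=0$. This proves the claim for $\ell=L+1$.

For $\ell\le L$, condition $\zeta$ on that event, and put $u=\sigma(\zeta)$ and $m=m_\ell$. It remains to show that $\E_uF_{\ell+1}(W^{\ell+1}u)\ge n^{-O(1)}\tau^{k_{\ell+1}}$.

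The coordinates of $u$ are independent and $O(1)$-subgaussian about their means. Those in $S$ are zero. At least $m/3$ of the others have $|Z_i|\le2\sqrt B$, and so have mean and variance $\Omega(1)$. Thus $\bar u:=\E u$ satisfies $\norm{\bar u}^2=\Theta(m)$. Let $u'$ be an independent copy of $u$. The Bernstein and Hoeffding inequalities~\cite{Ver18} show that, except with negligible probability,
\[
\norm{u-\bar u}^2=\Theta(m),\qquad
|\inner{u-\bar u}{\bar u}|\le\norm{\bar u}\log n,\qquad
|\inner{u-\bar u}{u'-\bar u}|\le\sqrt m\log n.
\]
Write $u=\lambda\bar u+b'\sqrt{m/2}\,\hat u$, where $b'\ge0$ and $\hat u$ is a unit vector orthogonal to $\bar u$. Except with negligible probability, we then have $0\le\lambda\le2$, $b'=\Theta(1)$, and $|\inner{\hat u}{\hat u'}|\le\vartheta$. Moreover,
\[
W^{\ell+1}u=\lambda Z'+b'G\hat u,
\]
where $Z':=W^{\ell+1}\bar u$ and $G$ is the restriction of $\sqrt{m/2}\,W^{\ell+1}$ to $\bar u^\perp$. The matrix $G$ is standard Gaussian and independent of $Z'$.

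The entries of $Z'$ are independent centered Gaussians of variance $O(1)$. So there is a constant $B'$ such that, with probability $1-O(n^{-Q})$, the pair $(\lambda Z',b')$ is $B'$-moderate for all $\lambda,b'$ in the above ranges. Fix such a $Z'$. For each of these pairs, the induction hypothesis fails with probability $O(n^{-Q})$ over $W^{\ell+2},\dots,W^{L+1}$. By Markov's inequality, with probability $1-O(n^{-Q})$ it holds for a set of $u$ of probability at least $1/2$. Fix such weights. Then
\[
\E_G\E_uF_{\ell+1}(\lambda Z'+b'G\hat u)\ge n^{-O(1)}\tau^{k_{\ell+1}}.
\]
Apply Lemma~\ref{lem:sampling} to the pair $(\hat u,\ y\mapsto F_{\ell+1}(\lambda Z'+b'y))$. It removes the expectation over $G$, at the cost of a factor $2$ and a negligible failure probability. The constant $A$ affects only how large $n$ must be. This proves the claim.

For the input layer, write $W^1x=b'G\hat x$ with $\hat x=x/\norm x$, $b'=\norm x\sqrt{2/n}$, and $G=\sqrt{n/2}\,W^1$. By admissibility, $b'=\Theta(1)$ and $|\inner{\hat x}{\hat x'}|\le\vartheta$ except with negligible probability. The argument of the last paragraph, with $Z'=0$ and $Q=4C+1$, now gives the bound on $\D(T_S(\tau))=\E_xF_1(W^1x)$.
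\end{proof}

We can now fix three parameters, none of which depends on $K$:
\begin{equation}\label{eq:params}
\rho:=n^{-K_0-5C-2},\qquad\tau:=\frac{\rho}{n\Lambda^2},\qquad R:=\frac{n^2\Lambda^3}{\rho}.
\end{equation}
Let $X_S$ be the set of typical points $x\in T_S(\tau)$ such that $\norm x\le C\sqrt n$, $|g_a(x)|\ge\rho$ for all $a\notin S$, and $|\kappa_a(x)|\ge\rho$ for all $a\in S$.

\begin{definition}
A network is \emph{good} if it is bounded and
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\norm{W_j}\ge1$ for $\ell(j)=1$, and $|W_{ji_0(j)}|\ge n^{-2C-1}$ for $\ell(j)\ge2$;
\item $\D(X_S)\ge\frac12n^{-K_0}\tau^{|S|}$ for every $S\ni o$ with $|S|\le5$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:good}
A random network is good with probability $1-O(1/n)$.
\end{proposition}

\begin{proof}
In the first layer $\norm{W_j}^2$ concentrates around $2$. Each weight has density $O(n^{C/2})$, and there are $O(n^C)$ neurons. This gives (i). By Lemmas~\ref{lem:incoherent} and~\ref{lem:upper},
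\[
\E_W\D(T_S(\tau)\setminus X_S)=O(n^C\rho\tau^{|S|}).
\]
So this mass exceeds $\frac12n^{-K_0}\tau^{|S|}$ with probability $O(n^{-4C-2})$. Lemma~\ref{lem:lower} and a union bound over the $O(n^{4C})$ sets $S$ give (ii).
\end{proof}

\subsection{Edges determine the weights}

For a neuron $j$, put $d_j:=|\{j,o\}|$, so that $d_o=1$ and $d_j=2$ for hidden $j$. Let $E_j$ be the set of points $c$ satisfying
\[
\norm c\le2C\sqrt n,\qquad g_j(c),g_o(c)\in[-s,0],\qquad|\kappa_j(c)|\ge\rho,\qquad|g_a(c)|\ge\tau\ \text{ for }a\notin\{j,o\}.
\]
Thus $E_o$ lies along the faces of the decision boundary. For hidden $j$, the set $E_j$ lies along the edges created by $j$. The function $g_j$ nearly vanishes on $E_j$. We show that, up to scaling, it is the only combination of the features that does.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $W$ be good, let $j$ be a neuron, and put $\ell=\ell(j)$. Every unit vector $u\perp v_j$ satisfies
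\[
\int_{E_j}\inner u{\varphi_\ell(x)}^2p(x)\,dx\ge n^{-O(1)}s^{d_j}.
\]
\end{lemma}

\begin{proof}
Write the integral as $\delta^2s^{d_j}$ with $\delta\ge0$. Call a quantity \emph{small} if its absolute value is at most $n^{O(1)}(\delta+s)$. We will show that $1$ is small. Since $K$ is large, this implies $\delta\ge n^{-O(1)}$.

If $\ell\ge2$, let $u'=u-\lambda v_j$, with $\lambda$ chosen so that $u'_{i_0}=0$. By~\eqref{eq:pivot} and goodness, $|\lambda|\le n^{O(1)}$. If $\ell=1$, let $u'=u$. In both cases $\norm{u'}\ge1$, and $r:=\inner{u'}{\varphi_\ell}$ differs from $\inner u{\varphi_\ell}$ by a small amount on $E_j$.

Form a set $S$ of at most five neurons as follows. Include $j$ and $o$. If $j$ is hidden, include a second neuron $j'$ of layer $\ell$. If $\ell\ge2$, include $i_0$ and an arbitrary neuron $i\ne i_0$ with $\ell(i)<\ell$.

\emph{Step 1: local coordinates.}
Split $X_S$ according to the sign pattern $\pi$ of the neurons outside $S$, and consider one pattern that occurs. At every point with this pattern,
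\begin{equation}\label{eq:local}
g_a(x)=\inner{w_a}x+\sum_{b\in S}\kappa_{ab}\,\sigma(g_b(x))\qquad(a\in S).
\end{equation}
Here $\kappa_{ab}$ is the total weight of the paths from $b$ to $a$ whose interior neurons are active and outside $S$, and $w_a$ is defined likewise by paths from the input. We have $|\kappa_{ab}|\le\Lambda$, and $\kappa_{ab}=0$ unless $\ell(b)<\ell(a)$. Whenever the neurons concerned are present,
\begin{equation}\label{eq:visible}
|\kappa_{oj'}|\ge\rho,\qquad|\kappa_{ji_0}|=|W_{ji_0}|\ge n^{-2C-1}.
\end{equation}
The first bound holds because no hidden neuron of $S$ lies above layer $\ell$, so $\kappa_{oj'}=\kappa_{j'}(x)$.

At a point $x\in X_S$ no neuron of $S$ is active, so $w_a=\nabla g_a(x)$. As $x$ is typical, the Gram matrix of the $w_a$ has eigenvalues $\Theta(1)$. Let $V$ be their span. For $y\in V^\perp$ and $t\in\R^S$, define $x(y,t)\in y+V$ by
\begin{equation}\label{eq:chart}
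\inner{w_a}{x(y,t)}=t_a-\sum_{b\in S}\kappa_{ab}\,\sigma(t_b)\qquad(a\in S).
\end{equation}
This system is triangular. Hence $(y,t)\mapsto x(y,t)$ is a piecewise linear bijection onto $\R^n$ whose Jacobian determinant has absolute value $\Theta(1)$. It is $O(\Lambda)$-Lipschitz in $t$, and $x(y,0)=y$.

Let $Y_\pi$ be the projection onto $V^\perp$ of the points of $X_S$ with pattern $\pi$. Each of those points has coordinates $t\in[-\tau,0]^S$. So for $y\in Y_\pi$ and $t\in[-2\tau,2\tau]^S$, the point $x(y,t)$ is within distance $O(\Lambda\tau)=o(\rho/\Lambda)$ of one of them. This has three consequences.
\begin{itemize}
\item The point $x(y,t)$ has pattern $\pi$, with $|g_a|\ge\rho/2$ for $a\notin S$ and $|\kappa_j|\ge\rho$.
\item By~\eqref{eq:local} and~\eqref{eq:chart}, $g_a(x(y,t))=t_a$ for $a\in S$.
\item Since $\norm{\nabla U}\le\Lambda$ here, $p(x(y,t))=\Theta(p(y))$.
\end{itemize}
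Call each pair $(\pi,y)$ with $y\in Y_\pi$ a \emph{fiber}, and call $\{x(y,t):t\in[-2\tau,2\tau]^S\}$ its \emph{box}. Different fibers have disjoint boxes. Give the fibers the measure $p(y)\,dy$. The boxes cover $X_S$, so the total measure is $\Omega(\D(X_S)\tau^{-|S|})=\Omega(n^{-K_0})$.

Let $\mathcal T$ be the product set given by $t_j,t_o\in[-s,0]$ and $\tau\le|t_a|\le2\tau$ for $a\in S\setminus\{j,o\}$. Its volume is at least $n^{-O(1)}s^{d_j}$, and $x(y,t)\in E_j$ for every fiber and every $t\in\mathcal T$. By the definition of $\delta$ and Markov's inequality, on at least half of the fibers by measure, the root mean square of $r(x(y,t))$ over $t\in\mathcal T$ is small. Call these fibers \emph{quiet}. Their boxes have total $\D$-mass at least $n^{-O(1)}$.

\emph{Step 2: one quiet fiber.}
On the box of a quiet fiber we can write
\begin{equation}\label{eq:r}
r(x)=\inner wx+\kappa\,\sigma(g_i(x)),
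\qquad
|\kappa-2u'_i|\le\Lambda\sum_{a:\ \ell(i)<\ell(a)<\ell}|u'_a|.
\end{equation}
Indeed, $|g_{i_0}|$ has coefficient zero, and $i_0$ feeds into no feature of $\varphi_\ell$. Also $|g_i|=2\sigma(g_i)-g_i$ with $g_i$ linear on the box, and every other $|g_a|$ equals $\pm g_a$ there. If $\ell=1$, then simply $w=u$ and the term with $\kappa$ is absent.

Write the projection of $w$ onto $V$ as $\sum_{a\in S}\mu_aw_a$. By~\eqref{eq:chart},
\begin{equation}\label{eq:additive}
r(x(y,t))=\inner wy+\sum_{b\in S}\bigl(\mu_bt_b+\theta_b\,\sigma(t_b)\bigr),
\qquad
\theta_b:=\kappa\,\mathbf 1_{\{b=i\}}-\sum_{a\in S}\mu_a\kappa_{ab}.
\end{equation}
For uniform $t\in\mathcal T$ the summands are independent, so each has small standard deviation. For $b\notin\{j,o\}$, the summand has slope $\mu_b$ on $[-2\tau,-\tau]$ and slope $\mu_b+\theta_b$ on $[\tau,2\tau]$. Its variance is at least $\frac{\tau^2}{24}(\mu_b^2+(\mu_b+\theta_b)^2)$. Therefore $\mu_b$ and $\theta_b$ are small for all $b\notin\{j,o\}$. The remaining $\mu$'s are small for the following reasons.
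\begin{itemize}
\item If $j$ is hidden, then $\theta_{j'}=-\mu_o\kappa_{oj'}$, so $\mu_o$ is small by~\eqref{eq:visible}. Thus in every case $\mu_a$ is small for all $a\ne j$.
\item If $\ell\ge2$, then $\theta_{i_0}$ equals $-\mu_j\kappa_{ji_0}$ plus small terms, so $\mu_j$ is small by~\eqref{eq:visible}.
\item If $\ell=1$, then $w_j=v_j$ and $0=\inner u{w_j}=\sum_a\mu_a\inner{w_a}{w_j}$, so again $\mu_j$ is small.
\end{itemize}
It follows that all $\theta_b$ are small, and that $\kappa$ is small when $\ell\ge2$. The mean of~\eqref{eq:additive} over $\mathcal T$ is small, so $\inner wy$ is small too. Hence $r$ is small on the entire box.

\emph{Step 3: all coefficients.}
If $\ell\ge2$, the neuron $i\ne i_0$ was arbitrary, and a quiet fiber exists for each choice. By~\eqref{eq:r} and downward induction on $\ell(i)$, every $u'_i$ is small. The induction has at most $L$ rounds, so the exponents remain bounded.

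For any $\ell$, let $u^{\mathrm{in}}\in\R^n$ be the part of $u'$ that multiplies $x$. We now know that $\inner{u^{\mathrm{in}}}x$ is small on the boxes of the quiet fibers, which have mass at least $n^{-O(1)}$. By the density bound of Lemma~\ref{lem:smooth}, $\norm{u^{\mathrm{in}}}$ is small. So $\norm{u'}\ge1$ is small, as required.
\end{proof}

\section{Learning deep classifiers from quantum examples}

We first analyze the algorithm on copies of the continuous phase state $\psi:=f\sqrt p\in L^2(\R^n)$. We return to the finite grid in Section~\ref{sec:together}.

\subsection{Windowed Fourier measurement}

The \emph{windowed Fourier measurement} returns $(c,\xi)\in\R^n\times\R^n$ with density
\begin{equation}\label{eq:gabor}
(2\pi)^{-n}\Bigl|\int\psi(c+sz)\sqrt{\gamma_n(z)}\,e^{-\mathrm i\inner\xi z}\,dz\Bigr|^2.
\end{equation}
By Plancherel's theorem, the \emph{center} $c$ has density $p_s(c):=\int p(c+sz)\gamma_n(z)\,dz$. So it is a sample from $\D$ plus Gaussian noise of width $s$, and \emph{it is independent of $W$}. Given $c$, the frequency $\xi$ is a Fourier sample of the unit vector
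\[
\psi_c(z):=f(c+sz)\sqrt{p(c+sz)\gamma_n(z)/p_s(c)}.
\]
We use two elementary facts. A Fourier sample of any translate of $\sqrt{\gamma_k}$ has law $\calN(0,I/4)$. If two unit vectors are at distance $\delta$, the square roots of the probabilities they assign to any event differ by at most $\delta$.

\begin{lemma}\label{lem:packet}
Let $\norm c\le2C\sqrt n$ and $b:=-s\nabla U(c)$. Then $p_s(c)=(1+o(1))p(c)$. Moreover, $\psi_c$ is within distance $n^{O(1)}s^2$ of $f(c+sz)\sqrt{\gamma_n(z-b)}$, and within distance $n^{O(1)}s$ of $f(c+sz)\sqrt{\gamma_n(z)}$.
\end{lemma}

\begin{proof}
We have $\norm b\le\Lambda s$. By Taylor's theorem,
\[
p(c+sz)\gamma_n(z)=p(c)\,e^{\norm b^2/2}\,\gamma_n(z-b)\,e^{-\omega(z)},\qquad|\omega(z)|\le\beta s^2\norm z^2/2.
\]
Since $\beta s^2n=o(1)$, for $z\sim\calN(b,I)$ we get $\E(e^{-\omega/2}-1)^2\le\E\,\omega^2e^{|\omega|}=O(\beta^2s^4n^2)$. Normalizing proves the first two claims. The third follows from $\norm{\sqrt{\gamma_n(\cdot-b)}-\sqrt{\gamma_n}}\le\norm b/2$.
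\end{proof}

A neuron $a$ is \emph{near} $c$ if $|g_a(c)|\le\Lambda ns$. In a bounded network, all other neurons keep their signs at $c+sz$ for $\norm z\le n$. If $o$ is near $c$, let $V_c$ be the span of the gradients $\nabla g_a(c)$ of the near neurons. Otherwise let $V_c=\{0\}$.

\begin{lemma}[Long frequencies come from near neurons]\label{lem:sound}
Let $W$ be bounded and $\norm c\le2C\sqrt n$, and suppose that at most two neurons are near $c$. Given $c$, we have $\operatorname{dist}(\xi,V_c)\le n$ except with probability $n^{O(1)}s^4$.
\end{lemma}

\begin{proof}
On the ball $\norm z\le n$, the label $f(c+sz)$ agrees with a $\pm1$-valued function of the projection of $z$ onto $V_c$. This is clear unless the near neurons are $o$ and a hidden neuron $j$. In that case $g_j$ is affine on the ball, and $g_o$ is $\kappa_j(c)\sigma(g_j)$ plus an affine function with gradient in $V_c$, so it holds again.

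Outside the ball, $\gamma_n(z-b)$ has negligible mass. By Lemma~\ref{lem:packet}, $\psi_c$ is therefore within $n^{O(1)}s^2$ of the tensor product of a state on $V_c$ and a translated Gaussian on $V_c^\perp$. For this product, $\operatorname{dist}(\xi,V_c)>n$ has negligible probability.
\end{proof}

Let $\mathbf n_j(c):=\nabla g_j(c)/\norm{\nabla g_j(c)}$. An outcome $(c,\xi)$ is a \emph{hit for $j$} if $c$ is a typical point of $E_j$, $\inner\xi{\mathbf n_j(c)}\ge R$, and $\xi$ is within distance $n$ of the line spanned by $\mathbf n_j(c)$.

\begin{lemma}[Faces and edges produce long frequencies]\label{lem:complete}
Let $W$ be bounded and let $c\in E_j$ be typical. Given $c$, the outcome is a hit for $j$ with probability at least $n^{-O(1)}$.
\end{lemma}

\begin{proof}
Since $\Lambda ns<\tau$, only $j$ and $o$ are near $c$. Choose orthonormal coordinates with $z_1$ along $\mathbf n_j(c)$. By Lemma~\ref{lem:packet}, it suffices to treat the state $f(c+sz)\sqrt{\gamma_n(z)}$, with the formula for $f$ on $\norm z\le n$ extended to all $z$. The error is $n^{O(1)}s$, which is far below the bound we obtain.

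Suppose that $j$ is hidden, and let $z_2$ be the second coordinate in $V_c$. As $c$ is typical, $\nabla g_j(c)$ and $\nabla g_o(c)$ have norm $\Theta(1)$ and are nearly orthogonal. As $c\in E_j$, neuron $j$ is inactive at $c$, and
\[
g_o(c+sz)/s=g_o(c)/s+\inner{\nabla g_o(c)}z+\kappa_j(c)\norm{\nabla g_j(c)}\,\sigma(z_1-z_*)
\]
with $z_*=O(1)$. After orienting $z_2$, the label is $\sgn(z_2-\phi(z_1))$, where
\[
\phi(z_1)=a_0+a_1(z_1-z_*)+a_2\,\sigma(z_1-z_*),\qquad|a_0|,|a_1|=O(1),\qquad\Omega(\rho)\le|a_2|\le O(\Lambda).
\]
Up to a constant factor, the Fourier amplitude of the first two coordinates at $(\xi_1,\xi_2)$ is $\int e^{-\mathrm i\xi_1z_1}q(z_1)\,dz_1$, where
\[
q(z_1):=e^{-z_1^2/4}H(\phi(z_1)),\qquad H(v):=\int\sgn(z_2-v)\,e^{-z_2^2/4-\mathrm i\xi_2z_2}\,dz_2.
\]
Let $|\xi_2|\le1$. Since $H'(v)=-2e^{-v^2/4-\mathrm i\xi_2v}$, the function $H$ and its first three derivatives are $O(1)$. The function $q$ is continuous, and smooth away from $z_*$. At $z_*$ its derivative jumps by $e^{-z_*^2/4}H'(a_0)a_2$, which has modulus $\Omega(\rho)$. The one-sided limits of $q''$ at $z_*$, and the integrals of $|q'''|$ over the two half-lines, are $O(\Lambda^3)$. Integrating by parts three times on each half-line gives
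\[
\Bigl|\int e^{-\mathrm i\xi_1z_1}q(z_1)\,dz_1\Bigr|\ge\frac{\Omega(\rho)}{\xi_1^2}-\frac{O(\Lambda^3)}{|\xi_1|^3}.
\]
By~\eqref{eq:params}, the first term dominates for $\xi_1\ge R$. So $(\xi_1,\xi_2)\in[R,2R]\times[-1,1]$ with probability $\Omega(\rho^2R^{-3})$.

If $j=o$, the factor in the first coordinate is proportional to $\sgn(z_1-z_*)e^{-z_1^2/4}$ with $z_*=O(1)$. It has a jump of size $\Omega(1)$. Two integrations by parts give amplitude $\Omega(1/\xi_1)$ for $\xi_1\ge R$. So $\xi_1\in[R,2R]$ with probability $\Omega(1/R)$.

In both cases the other coordinates of $\xi$ are independent $\calN(0,1/4)$ variables. Their norm is at most $n-1$ with probability at least $1/2$.
\end{proof}

\subsection{Collecting and sorting edge points}

Call an outcome \emph{bright} if $\norm\xi\ge R/2$, and call $\nu:=\xi/\norm\xi$ its \emph{tag}. Let $N=n^{O(1)}$ be an integer chosen below, independently of $K$. The first stage of the algorithm is as follows.

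\begin{enumerate}
\item Measure a first batch of $N/s$ phase states. Let $P_o$ be the set of centers of the bright outcomes, and let $\nu_0$ be the tag of one of them.
\item Measure a second batch of $N/s^2$ phase states. Keep the bright outcomes whose tags satisfy $|\inner\nu{\nu_0}|\le n^{-1/(4C)}$.
\item Join two kept outcomes if $|\inner\nu{\nu'}|\ge\alpha^2/2$. Return $P_o$ and the set of centers of each connected component.
\end{enumerate}

\begin{proposition}\label{prop:clusters}
With probability $1-O(1/n)$, the network is good and the returned sets can be indexed as $(P_j)$, with exactly one set for each neuron $j$, so that
\begin{enumerate}[label=\textup{(\roman*)}]
\item $|P_j|\le n^{O(1)}$, and every $c\in P_j$ satisfies $\norm c\le2C\sqrt n$ and $|g_j(c)|\le\Lambda ns$;
\item $\sum_{c\in P_j}\inner u{\varphi_{\ell(j)}(c)}^2\ge\norm u^2$ for every $u\perp v_j$.
\end{enumerate}
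\end{proposition}

\begin{proof}
\emph{Excluding bad events.}
The centers are independent of each other and of $W$. By admissibility and Lemma~\ref{lem:incoherent}, except with negligible probability they all lie in $\mathcal X$ and every pair of them, equal or not, is typical. By Lemma~\ref{lem:upper}(i), for $d\le3$ a center has at least $d$ near neurons with probability at most $n^{O(1)}s^d$. Batch $d\in\{1,2\}$ has $N/s^d$ centers. So, with probability $1-O(1/n)$, no center in batch $d$ has more than $d$ near neurons, and at most $n^{O(1)}N$ have exactly $d$. A union bound shows that the conclusion of Lemma~\ref{lem:sound} then holds for all outcomes, except with probability $n^{O(1)}Ns^2$.

\emph{There are enough hits.}
Let $\Sigma_j$ be the sum of $\varphi_{\ell(j)}(c)\varphi_{\ell(j)}(c)^{\mathsf T}$ over the hits for $j$ in batch $d_j$. By Proposition~\ref{prop:good}, Lemma~\ref{lem:incoherent}, and Markov's inequality, with probability $1-O(1/n)$ the network is good and its non-typical points have $\D$-mass at most $s^3$. For such a network and a unit vector $u\perp v_j$, Lemmas~\ref{lem:rigid}, \ref{lem:packet}, and~\ref{lem:complete} give
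\[
u^{\mathsf T}\E[\Sigma_j\mid W]\,u\ge\frac N{s^{d_j}}\cdot n^{-O(1)}\bigl(n^{-O(1)}s^{d_j}-n^{O(1)}s^3\bigr)\ge n^{-O(1)}N.
\]
Given a bounded $W$, the outcomes contribute independent matrices of norm $n^{O(1)}$ to $\Sigma_j$. Averaged over $W$, each is nonzero with probability $O(s^{d_j})$, by Lemma~\ref{lem:upper}(i). Hence
\[
\E\bigl[\mathbf 1_{\{W\text{ bounded}\}}\,\norm{\Sigma_j-\E[\Sigma_j\mid W]}_F^2\bigr]\le n^{O(1)}N.
\]
With probability $1-O(1/n)$, all these deviations are at most $n^{O(1)}\sqrt N$. The exponents in the last two displays do not depend on $N$ or $K$. We can thus choose $N=n^{O(1)}$ so that $u^{\mathsf T}\Sigma_ju\ge\norm u^2$ for all $j$ and all $u\perp v_j$. In particular, every neuron has a hit.

\emph{The sorting is correct.}
For every bright outcome, $o$ is near $c$, and $\nu$ is within $2n/R\le2/n$ of $V_c$. In the first batch no other neuron is near. So $P_o$ satisfies (i), and it satisfies (ii) because it contains all hits for $o$ in that batch. Also $\nu_0=\pm\mathbf n_o(c_0)+O(1/n)$, where $c_0$ is the corresponding center.

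A bright outcome of the second batch has at most one hidden near neuron $j$. Its tag is
\[
\nu=t_o\mathbf n_o(c)+t_j\mathbf n_j(c)+O(1/n),\qquad t_o,t_j=O(1),
\]
where the second term is absent if there is no such $j$. Since $(c,c_0)$ is typical, $|\inner\nu{\nu_0}|\ge\alpha^2|t_o|-O(\vartheta)$. So a kept outcome has $t_o=o(1)$. It must then have a hidden near neuron $j$, and $\nu=\pm\mathbf n_j(c)+o(1)$.

By~\eqref{eq:typical}, two kept tags satisfy $|\inner\nu{\nu'}|\ge\alpha^2-o(1)$ if they belong to the same neuron, and $|\inner\nu{\nu'}|=o(1)$ otherwise. So each component consists of all kept outcomes of one neuron, which gives (i). Finally, a hit for a hidden neuron $j$ is bright and has $|\inner\nu{\nu_0}|=O(\vartheta)$. It is therefore kept, and its center lies in $P_j$. This gives (ii), and shows that no neuron is missing.
\end{proof}

\subsection{Recovering the layers}

The second stage is classical. For $\ell=1,\dots,L+1$, do the following.
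\begin{enumerate}
\item Form $\widehat\varphi_\ell(x):=(x,(|\widehat g_i(x)|)_i)$ from the functions found in earlier rounds.
\item For each set $P_j$ not yet used, let $\widehat A_j$ be the matrix with rows $\widehat\varphi_\ell(c)$ for $c\in P_j$. Find a unit vector $\hat u$ minimizing $\norm{\widehat A_j\hat u}$.
\item If the minimum is at most $\sqrt s$, mark $P_j$ as used and set $\widehat g_j:=\inner{\hat u}{\widehat\varphi_\ell}$.
\end{enumerate}
Because the features are absolute values, we never have to decide on which side a hidden neuron is active.

\begin{proposition}\label{prop:peel}
Suppose that the conclusions of Proposition~\ref{prop:clusters} hold. Then round $\ell$ uses exactly the sets of the neurons in layer $\ell$. For each neuron $j$ there is a scalar $\lambda_j$ with $n^{-O(1)}\le|\lambda_j|\le n^{O(1)}$ such that
\[
|\widehat g_j(x)-\lambda_jg_j(x)|\le n^{O(1)}s\norm x\qquad\text{for all }x.
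\]
\end{proposition}

\begin{proof}
Let $A_j$ have rows $\varphi_{\ell(j)}(c)$ for $c\in P_j$. By Proposition~\ref{prop:clusters}(i), $\norm{A_jv_j}\le n^{O(1)}s$, and by goodness $\norm{v_j}\ge n^{-O(1)}$. Split any vector $u$ into its components along and orthogonal to $v_j$. Proposition~\ref{prop:clusters}(ii) then gives
\begin{equation}\label{eq:dist}
\operatorname{dist}(u,\R v_j)\le\norm{A_ju}+n^{O(1)}s\norm u.
\end{equation}

Assume the claim for the rounds before $\ell$. Let $\Gamma$ be the diagonal matrix with entries $1$ on the input features and $|\lambda_i|$ on the others. Then $\norm\Gamma,\norm{\Gamma^{-1}}\le n^{O(1)}$ and
\begin{equation}\label{eq:features}
\norm{\widehat\varphi_\ell(x)-\Gamma\varphi_\ell(x)}\le n^{O(1)}s\norm x.
\end{equation}
Consider a neuron $j$ with $\ell(j)\ge\ell$. For a unit vector $\hat u$, let $u$ be $\Gamma\hat u$ padded with zeros. Then $n^{-O(1)}\le\norm u\le n^{O(1)}$ and $\norm{\widehat A_j\hat u-A_ju}\le n^{O(1)}s$.

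If $\ell(j)>\ell$, then $u_{i_0(j)}=0$. By~\eqref{eq:pivot} and goodness,
\[
\operatorname{dist}(u,\R v_j)\ge\norm u\,|(v_j)_{i_0}|/\norm{v_j}\ge n^{-O(1)}.
\]
So~\eqref{eq:dist} gives $\norm{\widehat A_j\hat u}\ge n^{-O(1)}>\sqrt s$ for every unit $\hat u$, and $P_j$ is not used.

If $\ell(j)=\ell$, the unit vector along $\Gamma^{-1}v_j$ shows that the minimum is at most $n^{O(1)}s<\sqrt s$. For the minimizer, \eqref{eq:dist} gives $\norm{u-\lambda_jv_j}\le n^{O(1)}s$ for some $\lambda_j$. The bounds on $\norm u$ and $\norm{v_j}$ put $|\lambda_j|$ in the stated range. Combining this with~\eqref{eq:features} proves the estimate for $\widehat g_j$. There are only $L+1$ rounds, so all exponents remain bounded independently of $K$.
\end{proof}

\subsection{Putting everything together}\label{sec:together}

Let $\ket{\psi_M}:=\sum_{\bar x}\sqrt{\D_M(\bar x)}f(\bar x)\ket{\bar x}$ be the discretized phase state. The following lemma is proved in Appendix~\ref{app}.

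\begin{lemma}[Finite-dimensional implementation]\label{lem:finite}
Let $T=N/s+N/s^2$, and let $M$ be a power of two within a factor two of a sufficiently large constant power of $nT$. There is a circuit of size $\mathrm{poly}(n,M)$ with the following property. Its outputs on $T$ copies of $\ket{\psi_M}$ can be coupled with $T$ outcomes of~\eqref{eq:gabor} so that, with probability $1-O(1/n)$ over $W$ and the measurements, each output is within distance $s$ of the corresponding outcome.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $K$ large enough for all the estimates above and below, and then choose $M$ by Lemma~\ref{lem:finite}, large enough also that $\Lambda\Delta\sqrt n\le s$.

Apply a Hadamard gate to the label qubit of~\eqref{eq:example} and measure it. Outcome $1$ leaves exactly the state $\ket{\psi_M}$, and has probability
\[
\tfrac12(\sqrt{1-\eta}-\sqrt\eta)^2\ge\tfrac14(1-2\eta)^2\ge n^{-2C}.
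\]
So $2n^{2C}T$ examples supply $T$ phase states, except with negligible probability. We measure them using Lemma~\ref{lem:finite} and run the two stages on the results.

Errors of size $s$ in the outcomes do not affect the analysis. Hits have $\norm\xi\ge R$, well above the brightness threshold. Bright tags move by $O(s/R)$, which is absorbed by the $O(1/n)$ terms. The matrices $\widehat A_j$ move by $n^{O(1)}s$, which is already allowed. For the same reason, it suffices to compute each minimizer approximately, with $O(\log n)$ bits per entry. Proposition~\ref{prop:peel} now gives part (ii) of the theorem.

For part (i), the same proposition shows that $\sgn\widehat g_o(x)=\sgn(\lambda_o)f(x)$ whenever $\norm x\le2C\sqrt n$ and $|g_o(x)|\ge\sqrt s/2$. By Lemma~\ref{lem:upper}(i) and Markov's inequality, $\Pr_\D[|g_o(x)|\le\sqrt s]\le n\sqrt s$ with probability $1-O(1/n)$ over $W$. So one of the two classifiers $\pm\sgn\widehat g_o$ has error at most $2n\sqrt s\le n^{-C}$ under $\D$. Rounding to the grid changes $g_o$ by at most $s$, so the same classifier has error $o(1)$ under $\D_M$.

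To choose the sign, measure $n^{2C+1}$ fresh examples in the computational basis, and output the classifier that agrees with more of the labels. Each label agrees with the correct classifier with probability at least $\frac12+\frac12n^{-C}$. By Hoeffding's inequality, the vote fails with probability at most $e^{-n/2}$.

The number of examples, the circuit sizes, and the classical linear algebra are all polynomial in $n$. The output functions form a polynomial-size circuit of linear and absolute-value gates. The total failure probability is $O(1/n)$.
\end{proof}

\section{Conclusion and open problems}

Under admissible distributions, quantum examples with one-bit labels reveal every neuron of a random constant-depth ReLU classifier in polynomial time. The quantum part of the algorithm is non-adaptive, and acts on each copy and each coordinate separately. We end with four questions.

\begin{enumerate}
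\item Is the same task hard from classical examples? Theorem~\ref{thm:main} improves on the known algorithms, but we have no lower bound for random networks of constant depth.
\item Our exponents are large and grow with $L$ and $C$. Is there an algorithm whose running time is a fixed polynomial in the network size and $1/\epsilon$? How much is saved by access to a preparation unitary and its inverse, as in~\cite{KNW26}?
\item We use randomness of the weights mainly through the gradient correlations~\eqref{eq:typical} and the bounds on tubes. Do trained networks satisfy usable versions of these properties?
\item Can the near-orthogonality condition in Definition~\ref{def:adm} be dropped if one asks only for small classification error?
\end{enumerate}

\begin{thebibliography}{CCHRS25}\small

\bibitem[Aar05]{Aar05} S.~Aaronson. Ten semi-grand challenges for quantum computing theory. Online essay, 2005.

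\bibitem[ADGO25]{ADGO25} S.~Arunachalam, A.~Dutt, A.~Gheorghiu, and M.~de Oliveira. Learning depth-3 circuits via quantum agnostic boosting. arXiv:2509.14461.

\bibitem[AGS21]{AGS21} S.~Arunachalam, A.~B. Grilo, and A.~Sundaram. Quantum hardness of learning shallow classical circuits. \emph{SIAM J. Comput.}, 50(3), 2021.

\bibitem[AW18]{AW18} S.~Arunachalam and R.~de Wolf. Optimal quantum sample complexity of learning algorithms. \emph{J. Mach. Learn. Res.}, 19, 2018.

\bibitem[BJ99]{BJ99} N.~H. Bshouty and J.~C. Jackson. Learning DNF over the uniform distribution using a quantum example oracle. \emph{SIAM J. Comput.}, 28(3), 1999.

\bibitem[CCHRS25]{CCHRS25} N.~Carlini, J.~Ch\'avez-Saab, A.~Hambitzer, F.~Rodr\'iguez-Henr\'iquez, and A.~Shamir. Polynomial time cryptanalytic extraction of deep neural networks in the hard-label setting. In \emph{EUROCRYPT}, 2025.

\bibitem[CF78]{CF78} A.~C\'ordoba and C.~Fefferman. Wave packets and Fourier integral operators. \emph{Comm. Partial Differential Equations}, 3(11), 1978.

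\bibitem[CGKM22]{CGKM22} S.~Chen, A.~Gollakota, A.~Klivans, and R.~Meka. Hardness of noise-free learning for two-hidden-layer neural networks. In \emph{NeurIPS}, 2022.

\bibitem[CJM20]{CJM20} N.~Carlini, M.~Jagielski, and I.~Mironov. Cryptanalytic extraction of neural network models. In \emph{CRYPTO}, 2020.

\bibitem[CKM21]{CKM21} S.~Chen, A.~Klivans, and R.~Meka. Efficiently learning any one hidden layer ReLU network from queries. arXiv:2111.04727.

\bibitem[DDWZ26]{DDWZ26} I.~Diakonikolas, J.~Diakonikolas, P.~Wang, and N.~Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.

\bibitem[DG23]{DG23} A.~Daniely and E.~Granot. An exact poly-time membership-queries algorithm for extracting a three-layer ReLU network. In \emph{ICLR}, 2023. arXiv:2105.09673.

\bibitem[DSV23]{DSV23} A.~Daniely, N.~Srebro, and G.~Vardi. Most neural networks are almost learnable. In \emph{NeurIPS}, 2023. arXiv:2305.16508.

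\bibitem[DV21]{DV21} A.~Daniely and G.~Vardi. From local pseudorandom generators to hardness of learning. In \emph{COLT}, 2021.

\bibitem[HZRS15]{HZRS15} K.~He, X.~Zhang, S.~Ren, and J.~Sun. Delving deep into rectifiers: surpassing human-level performance on ImageNet classification. In \emph{ICCV}, 2015.

\bibitem[JGH18]{JGH18} A.~Jacot, F.~Gabriel, and C.~Hongler. Neural tangent kernel: convergence and generalization in neural networks. In \emph{NeurIPS}, 2018.

\bibitem[KNW26]{KNW26} A.~Krivcenko, T.~Nguyen, and R.~de Wolf. Fast quantum algorithms for learning linear threshold functions. arXiv:2609.40331.

\bibitem[KR11]{KR11} B.~Klartag and O.~Regev. Quantum one-way communication can be exponentially stronger than classical communication. In \emph{STOC}, 2011.

\bibitem[LGM25]{LGM25} L.~Lewis, D.~Gilboa, and J.~R. McClean. Quantum advantage for learning shallow neural networks with natural data distributions. arXiv:2503.20879.

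\bibitem[OD14]{OD14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[RK20]{RK20} D.~Rolnick and K.~Kording. Reverse-engineering deep ReLU networks. In \emph{ICML}, 2020.

\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Zhe26]{Zhe26} Z.~Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.

\end{thebibliography}

\appendix
\section{Supplementary proof for the finite-dimensional implementation}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
Identify $\ket{\bar x}$ with the normalized indicator function of its cell, and write $\bar x$ for the grid point whose cell contains $x$. Then $\ket{\psi_M}$ becomes the function $f(\bar x)\sqrt{\bar p(x)}$, where $\bar p$ is obtained from $p$ by averaging over cells, truncating to the grid, and normalizing.

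\emph{The state.}
Averaging along coordinate $i$ is a contraction of $L^1$, and it changes $p$ by at most $\Delta\norm{\partial_ip}_1$. By Lemma~\ref{lem:smooth}, this is at most $\Delta\sqrt{2\beta}$. The mass outside the grid is negligible. Hence
\[
\norm{\sqrt{\bar p}-\sqrt p}^2\le\norm{\bar p-p}_1\le n\Delta\sqrt{2\beta}+\negl.
\]
In a bounded network, $f(\bar x)\ne f(x)$ implies $|g_o(x)|\le\Lambda\Delta\sqrt n$. By Lemma~\ref{lem:upper}(i), this has probability $O(\Lambda\Delta\sqrt n)$ over $W$ and $x\sim\D$. Therefore $\E_W\norm{\psi_M-\psi}^2\le n^{O(1)}\Delta$. Replacing $\psi$ by $\psi_M$ in all $T$ measurements changes the joint law of $W$ and the outcomes by at most $Tn^{O(1)}\sqrt\Delta\le1/n$ in total variation.

\emph{The measurement.}
The measurement~\eqref{eq:gabor} is a tensor product of $n$ identical one-dimensional measurements, with outcomes $(c_i,\xi_i)$. Round both numbers to the nearest multiple of $s/n$, and report failure if either exceeds $M$ in absolute value. The rounding moves $(c,\xi)$ by at most $s$.

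On $\psi_M$, the event $|c_i|>M$ has negligible probability, because the grid has radius $O(\sqrt M)$ in each coordinate. The law of $\xi_i$ is that of $sk$ plus independent $\calN(0,1/4)$ noise, where $k$ is a Fourier sample of coordinate $i$. The Fourier transform of a step function of mesh $\Delta$ is a $(2\pi/\Delta)$-periodic function times a factor of modulus $|\sin(k\Delta/2)/(k\Delta/2)|$. Summing over periods gives $\Pr[|k|>M/2]=O(1/(\Delta M))=O(M^{-1/2})$. So the total probability of failure is $O(nTM^{-1/2})\le1/n$.

Restricted to step functions, each rounded measurement is a POVM on $\mathbb C^M$ with $\mathrm{poly}(M)$ outcomes. It does not depend on $W$ or $\D$. The entries of its non-failure elements are integrals of explicit smooth functions over bounded regions of constant dimension, and the failure element is the identity minus their sum. They can therefore be computed to any inverse-polynomial accuracy in time $\mathrm{poly}(M)$. A unitary dilation of the POVM has dimension $\mathrm{poly}(M)$, so generic circuit synthesis implements it to error $1/M$ with $\mathrm{poly}(M)$ gates. Applying this circuit to each coordinate of each copy adds a total error of $O(nT/M)\le1/n$.
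\end{proof}

\end{document}
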